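# Optimal Space Exponents for Output-Sensitive Structural Graph Clustering on a Pointer Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

An index for the graph clustering algorithm SCAN returns the clustering for any parameters $(\mu,\varepsilon)$. The linear-size index of Wen et al., parallelized by Tseng, Dhulipala, and Shun, reads every similar edge incident on a core vertex. There can be polynomially more of these edges than the number $K$ of clustered vertices.

This paper determines the worst-case space exponent of an exact index that answers all queries in $O(K+\log m)$ time on a pointer machine. For unweighted graphs with $m$ edges, the exponent of $m$ is $8/5$ under both cosine and Jaccard similarity. For weighted cosine similarity it is $2$. The lower bounds use no complexity conjecture and persist for query time $o(K\log m)+\sqrt m$. They also hold in the indexability model of external memory, for queries that read $o(K)+\sqrt m$ blocks when the block size is at most a small power of $m$. The matching index answers queries in logarithmic span with high probability. Its analysis for cosine similarity uses the fourth moment of the Riemann zeta function.

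## 1 Introduction

Structural clustering groups adjacent vertices whose neighborhoods overlap. Its standard form, SCAN [12], depends on a size threshold $\mu$ and a similarity threshold $\varepsilon$. Good values are rarely known in advance, so a graph is often indexed once and queried many times.

GS\*-Index [11] takes $O(m)$ space and answers a query in $O(Z)$ time, where $Z$ is the number of $\varepsilon$-similar edges inside clusters. Tseng, Dhulipala, and Shun [10] achieve this query work with logarithmic span. The answer, however, consists only of $K$ vertices and their cluster labels, and $Z$ can be as large as $\binom K2$. For one fixed $\mu$, linear-size indices with output-linear queries are known in density-based clustering [14]. Keeping such a structure for every $\mu$ can take quadratic space.

This paper shows that improving $Z$ to $K$ for all parameters has a polynomial cost in space, in two standard models of reporting data structures. It also shows that on unweighted graphs the cost is well below quadratic. Table 1 covers the three similarity measures treated in [10].

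| Similarity measure | Lower bound | Upper bound |
|---|---|---|
| Cosine, unweighted | $m^{8/5-\eta}$ | $O(m^{8/5}\log^3 m)$ |
| Jaccard, unweighted | $m^{8/5-\eta}$ | $O(m^{8/5}\log m)$ |
| Cosine, weighted | $m^{2-\eta}$ | $O(m^2\log m)$ |

**Table 1.** Worst-case size of an exact pointer-machine index with query time $O(K+\log m)$ for all $(\mu,\varepsilon)$. The constant $\eta>0$ is arbitrary.

We make three contributions.

1. We construct a system of few sets whose unions are hard to report, even though the unions overlap heavily (Section 4.1).
2. We encode these unions as SCAN queries under each measure. This gives lower bounds for pointer machines and block indices that apply even to listing the clustered vertices without labels (Theorem 4.3).
3. We give an index with matching exponents and a parallel query algorithm (Theorem 5.5).

The lower bounds are not claimed for the word RAM. The hard queries have polynomially large $\mu$, and on unweighted graphs they have polynomially small $\varepsilon$.

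## 2 Preliminaries

### 2.1 Graphs and similarity measures

Graphs are simple and undirected, with $n$ vertices, $m$ edges, and no isolated vertices. Let $\overline N(v)$ be the closed neighborhood of $v$. We call $d_v=|\overline N(v)|$ the *closed degree*, so $n\le 2m$ and $\sum_v d_v\le 4m$. With $t(u,v)=|\overline N(u)\cap\overline N(v)|$, the cosine and Jaccard similarities are respectively

$$\sigma(u,v)=\frac{t(u,v)}{\sqrt{d_ud_v}},\qquad \sigma(u,v)=\frac{t(u,v)}{d_u+d_v-t(u,v)}.$$

For positive edge weights $w$, put $w(v,v)=1$ and $\|v\|^2=\sum_{x\in\overline N(v)}w(v,x)^2$. The weighted cosine similarity is

$$\sigma(u,v)=\frac{1}{\|u\|\,\|v\|}\sum_{x\in\overline N(u)\cap\overline N(v)}w(u,x)w(v,x).$$

We write $[a]=\{1,\dots,a\}$, and $\log$ has base 2.

### 2.2 Models of an index

A *pointer-machine index* [1, 3] is a directed graph of cells with a root. Each cell has at most two outgoing pointers and is marked with at most one vertex. A query explores cells by following pointers from the root. For every vertex it reports, it must visit a cell marked with that vertex. Size is the number of cells, and query cost is the number visited.

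A *block index*, as in the indexability model [7], is a collection of blocks, each holding at most $B$ vertices. A query may read any blocks, and together they must contain every reported vertex.

Both models allow a vertex to be stored many times. For lower bounds, all other information and all computation are free. In particular, the query algorithm may know the whole graph and the layout of the index.

### 2.3 An analytic estimate

We use the classical fourth moment bound [9, Chapter VII]: for $U\ge2$,

$$\int_{-U}^{U}|\zeta(\tfrac12+i\tau)|^4\,d\tau=O(U\log^4U).\tag{1}$$

## 3 Review of SCAN

Fix an integer $\mu\ge2$ and $\varepsilon\in[0,1]$. Let $N_\varepsilon(u)=\{v\in\overline N(u):\sigma(u,v)\ge\varepsilon\}$. This set always contains $u$. A vertex $u$ is a *core* if $|N_\varepsilon(u)|\ge\mu$. A vertex is *clustered* if it lies in $N_\varepsilon(u)$ for some core $u$.

Clusters correspond to the connected components of the cores under edges of similarity at least $\varepsilon$. A clustered non-core $v$ joins the cluster of any core $u$ with $v\in N_\varepsilon(u)$. A query returns the $K$ clustered vertices with their labels. As in the query bounds of [10, 11], it does not classify the remaining vertices as hubs or outliers.

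For $d_u\ge\mu$, the *core threshold* $c_\mu(u)$ is the largest $\varepsilon$ at which $u$ is a core. The *core order* of GS\*-Index lists these vertices, for each $\mu$, by decreasing core threshold. It has total size $O(m)$, and the cores of a query form a prefix of one list. GS\*-Index then reads $N_\varepsilon(u)$ for every core $u$.

## 4 Lower bound

### 4.1 A hard set system

Consider a bipartite graph between *centers* and *points*, and let $\Gamma(C)$ be the set of points adjacent to a set $C$ of centers. Centers will play the role of cores.

Standard reporting lower bounds need outputs with small intersections. With few centers, the sets $\Gamma(C)$ cannot have this property. We instead find a subset of each output, containing at least half of it, such that these subsets have small intersections.

**Lemma 4.1.** *For every $\theta\in(0,1/100]$ there is an integer $\beta$ such that the following holds for infinitely many $P$. There are a bipartite graph with $P$ points and $s$ centers, where $8\le s\le P^\theta$, an integer $k\in[P^{1-\theta},P]$, sets of centers $C_1,\dots,C_P$, and sets $L_j\subseteq\Gamma(C_j)$ such that:*

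*(a) every center has at most $k$ neighbors;*

*(b) $|L_j|\ge k$ and $|L_j|\ge|\Gamma(C_j)|/2$ for every $j$;*

*(c) any $\beta$ distinct points lie together in $L_j$ for at most $\beta$ values of $j$.*

*Proof.* Choose $\beta\ge 2$ with $\ln(150\beta^3)<\theta\beta/120$. Let $q=150\beta$, let $r$ be sufficiently large, and put $P=\lfloor e^{r\beta/120}\rfloor$.

*The graph.* A *symbol* is a triple $(i,l,a)\in[r]\times[\beta^2]\times[q]$, and $i$ is its *layer*. For every $(i,l)$, each point $x$ independently picks a uniformly random $a$. Let $A_x$ be the resulting set of $r\beta^2$ symbols. A center is a choice of one symbol from each layer, and it is adjacent to $x$ if all its symbols belong to $A_x$. Thus $s=(150\beta^3)^r\le P^\theta$.

For $x\ne y$, the size of $A_x\cap A_y$ is binomial with mean $r\beta/150$. It exceeds $r\beta/20$ with probability at most $(20e/150)^{r\beta/20}\le P^{-6}$. The degree of a center is binomial with mean $Pq^{-r}\ge P^{1-\theta}$, and exceeds twice its mean with probability at most $\exp(-P^{1-\theta}/3)$. By a union bound, we can fix the sets $A_x$ so that none of these events occurs.

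*A random set of centers.* Let $R$ contain each symbol independently with probability $1/(2\beta^2)$. Let $C(R)$ consist of the centers whose symbols all lie in $R$. Let $X_{x,i}$ count the symbols of $A_x\cap R$ in layer $i$. Then $x\in\Gamma(C(R))$ exactly when $X_{x,i}\ge1$ for all $i$. Call $x$ *light* if, in addition, $\sum_iX_{x,i}\le1.3r$. Let $L(R)$ be the set of light points.

For fixed $x$, the $X_{x,i}$ are independent identically distributed binomials with mean $1/2$, and $\rho=\Pr[X_{x,i}\ge1]\ge1-e^{-1/2}>0.39$. Conditioned on all being positive, they remain independent and have mean $1/(2\rho)<1.29$. The law of large numbers gives

$$\mathbb E|L(R)|\ge0.9\rho^rP,\qquad \mathbb E|\Gamma(C(R))|=\rho^rP.$$

Put $k=\lfloor\rho^rP/4\rfloor$. For large $r$ we have $k\ge2Pq^{-r}\ge P^{1-\theta}$, which proves (a). Call $R$ *good* if $L(R)$ and $C(R)$ satisfy (b). If $R$ is not good, then $|L(R)|\le k+|\Gamma(C(R))|/2$. Therefore

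$$0.9\rho^rP\le P\Pr[R\text{ good}]+0.75\rho^rP,$$

and $\Pr[R\text{ good}]\ge0.15\rho^r\ge1/P$.

*Points are rarely light together.* Fix $\beta$ distinct points. Call a symbol *private* if it belongs to exactly one of their sets. For each of these points $x$, let $n_{x,i}\le\beta^2$ count its private symbols in layer $i$. The bound on pairwise intersections gives $\sum_i n_{x,i}\ge0.95r\beta^2$.

Condition on the membership in $R$ of all other symbols. Now $X_{x,i}=b_{x,i}+Y_{x,i}$, where the $b_{x,i}$ are constants and the $Y_{x,i}\sim\mathrm{Binomial}(n_{x,i},1/(2\beta^2))$ are independent over both $x$ and $i$. Define $\phi(0)=0$ and $\phi(z)=2^{1-z}$ for $z\ge1$. We claim that

$$\mathbb E\,\phi(X_{x,i})\le\exp\!\big(-n_{x,i}/(4\beta^2)\big).$$

If $b_{x,i}\ge1$, the left side is at most $\mathbb E\,2^{-Y_{x,i}}=(1-1/(4\beta^2))^{n_{x,i}}$. If $b_{x,i}=0$, it is at most $\Pr[Y_{x,i}\ge1]\le1/2\le e^{-1/4}$. The claim follows in both cases.

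A light point satisfies $\prod_i\phi(X_{x,i})\ge2^{-0.3r}$. By Markov's inequality, $x$ is light with conditional probability at most

$$2^{0.3r}e^{-0.95r/4}\le e^{-r/40}.$$

These events are conditionally independent, so all $\beta$ points are light with probability at most $e^{-r\beta/40}\le P^{-3}$. Given that $R$ is good, the probability is at most $P^{-2}$.

Finally, draw $R_1,\dots,R_P$ independently, each conditioned on being good. Set $C_j=C(R_j)$ and $L_j=L(R_j)$. Property (c) fails with probability at most $P^\beta P^{\beta+1}P^{-2(\beta+1)}<1$. ∎

### 4.2 Encoding the set system in a graph

Fix a system from Lemma 4.1 with $P$ sufficiently large. A graph *encodes $Q$ queries* if its vertices include the points and, for each $j\in[Q]$, some SCAN query clusters all of $\Gamma(C_j)$ and at most $5k$ other vertices.

All three constructions start from the bipartite graph and add $k$ *pads*. A center with $k-a$ neighbors is joined to the first $a$ pads, so every center has exactly $k$ neighbors. Any vertex that is isolated at the end is discarded.

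The two cosine constructions also use *clock vertices* $w_1,\dots,w_{2Q}$. For each $j\in[Q]$, center $u$ is joined to $w_{2j-1}$ if $u\in C_j$, and to $w_{2j}$ otherwise. We will arrange that, for some $z_1>\dots>z_{2Q}>0$ and $k'\ge k$:

- (i) every edge from a center to $w_i$ has similarity $z_i$;
- (ii) every center has exactly $k'$ non-clock neighbors, each with similarity at least $z_1$;
- (iii) every non-center has closed degree at most $k$.

At $\varepsilon=z_{2j-1}$, a center $u$ then has $|N_\varepsilon(u)|=k'+j+1$ if $u\in C_j$, and $k'+j$ otherwise. For $\mu=k'+j+1$, the cores are exactly $C_j$ and the clustered points are exactly $\Gamma(C_j)$.

#### 4.2.1 Weighted cosine similarity

Take $Q=k$. Attach one leaf to $w_i$ by an edge of weight $s+i$, and give all other edges weight 1. The graph has no triangles, so a center $u$ and its neighbor $x$ have similarity $2/(\|u\|\|x\|)$. All centers have the same norm. Points and pads have squared norm at most $s+1$, whereas

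$$1+(s+i)^2\le\|w_i\|^2\le1+s+(s+i)^2.$$

The clock norms are therefore larger and strictly increasing, which gives (i) and (ii). Non-centers have closed degree at most $s+2$, giving (iii). There are at most $s+3k\le5k$ centers, pads, and clocks. The graph encodes $k$ queries and has $O(sk)$ edges.

#### 4.2.2 Unweighted cosine similarity

Without weights, distinct similarities must come from distinct degrees or triangle counts. Put

$$T=\lfloor k^{1/5}\rfloor,\qquad W=sT^2,\qquad Q=T^3.$$

Consider the pairs $(t,d)$ with $2\le t\le T$ and $d\in(W,2W]$ squarefree. Squarefree integers have density $6/\pi^2$, so there are at least $(T-1)W/2\ge2Q$ pairs. Their ratios $t/\sqrt d$ are distinct, since $t^2d'=t'^2d$ forces $d=d'$. Choose $2Q$ pairs $(t_i,d_i)$, numbered by decreasing ratio.

For each $i$, create $t_i-2$ new *helpers*, each joined to $w_i$ and to every center. The closed degree of $w_i$ is now at most $s+T\le W$. Attach leaves to raise it to $d_i$.

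All centers have the same closed degree $\Delta$. A center adjacent to $w_i$ has similarity

$$z_i=\frac{t_i}{\sqrt{d_i\Delta}}<\frac1{\sqrt{s\Delta}}$$

with it. Points, pads, and helpers have closed degree at most $s+2$. Their similarity with an adjacent center is thus at least $2/\sqrt{(s+2)\Delta}>z_1$. Since $2W\le k$, conditions (i)–(iii) hold.

There are at most $s+k+2T^3+2T^4\le5k$ centers, pads, clocks, and helpers. The graph encodes $T^3$ queries and has $O(sk+QW)=O(sk)$ edges.

#### 4.2.3 Jaccard similarity

For Jaccard similarity, we let many copies of the centers take turns using the same clocks. Define

$$\operatorname{dist}(x,y)=\frac{d_x+d_y}{t(x,y)}=1+\frac1{\sigma(x,y)}.$$

Choosing $\varepsilon$ amounts to choosing an upper bound on this distance. Put $D=\lfloor k^{1/4}\rfloor$, $W=D^2$, and $Q=D^4$. Identify each $j\in[Q]$ with a triple $(a,g,i)\in[D]\times[D]\times[W]$. We build the graph in four steps.

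1. Replace each center $u$ by *copies* $(u,g)$ for $g\in[D]$, each joined to the $k$ neighbors of $u$. Add $DW$ further pads, and join $(u,g)$ to the first $gW$ of them.
2. For each *round* $a\in[D]$, add $(D-1)W$ *fillers* joined to all copies, and clocks $w_{a,1},\dots,w_{a,2W}$. Join $(u,g)$ to $w_{a,2i-1}$ if $u\in C_{(a,g,i)}$, and to $w_{a,2i}$ otherwise. Points and pads form round 0.
3. Add $2D$ helpers joined to all copies. For $0\le a\le D$, join every vertex of round $a$ to the first $2D-a$ helpers.
4. Attach leaves so that $(u,g)$ has closed degree $\Delta_g=16k+4gW$, clock $w_{a,l}$ has closed degree $W+l$, and each helper has closed degree $200sP$.

Step 4 is possible. Before it, the closed degrees are at most $4k$ for copies, $7P$ for helpers, and $1+(s+2)D\le W$ for all other vertices.

If $(u,g)$ is adjacent to a vertex of round $a$, their closed neighborhoods share exactly $t_a=2D+2-a$ vertices. Their distance lies in

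$$I_{a,g}=\big(\Delta_g/t_a,\ (\Delta_g+3W)/t_a\big].$$

These intervals are disjoint and increase in the lexicographic order of $(a,g)$. Within a round this follows from $\Delta_g+3W<\Delta_{g+1}$. Between rounds it follows from

$$(\Delta_D+3W-\Delta_1)(t_a-1)\le4DW(2D+1)\le\Delta_1.$$

For query $j=(a,g,i)$, use the distance threshold $(\Delta_g+W+2i-1)/t_a$. It belongs to $I_{a,g}$ and lies between $5k/D$ and $32k/D$. The other edges at copies and helpers behave as follows.

- A copy and its leaf have distance at least $8k$, so they are not similar.
- A copy and a helper share at least $k$ neighbors. Their distance is $O(sP/k)=O(P^{2\theta})$, so they are similar.
- A helper and any other neighbor have $t\le sD+2\le 2sD$. Their distance is at least $100P/D$, so they are not similar.

Thus helpers have $|N_\varepsilon|\le sD+1<k$. All other non-copies have closed degree at most $3W<k$.

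Each copy has exactly $DW$ neighbors in each positive round. Hence $|N_\varepsilon((u,g'))|-(1+2D+k)$ equals

$$\begin{cases}aDW+g'W&\text{if }g'<g,\\ aDW+(g-1)W+i-1+\mathbf 1[u\in C_j]&\text{if }g'=g,\\ (a-1)DW+g'W&\text{if }g'>g.\end{cases}$$

Take $\mu=1+2D+k+aDW+(g-1)W+i$. The cores are exactly the copies $(u,g)$ with $u\in C_j$. All of $\Gamma(C_j)$ is clustered, along with at most $s+2D+k+DW+D(D+1)W\le5k$ other vertices. Every edge touches a copy, a helper, or a clock, so there are $O(sDP+DW^2)=O(sP^{5/4})$ edges.

The three constructions prove the following lemma.

**Lemma 4.2.** *There are graphs encoding $Q$ queries with:*

- *$Q=k$ and $m=O(sk)$, for weighted cosine similarity;*
- *$Q=\Omega(k^{3/5})$ and $m=O(sk)$, for unweighted cosine similarity;*
- *$Q=\Omega(k)$ and $m=O(sP^{5/4})$, for Jaccard similarity.*

### 4.3 Counting cells and blocks

We now apply the counting method of Chazelle [3] and Hellerstein et al. [7] to the sets $L_j$.

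**Theorem 4.3.** *Let $\kappa=8/5$ for cosine or Jaccard similarity on unweighted graphs, and let $\kappa=2$ for weighted cosine similarity. For each measure and every $\eta>0$, there are $c>0$ and graphs with arbitrarily large $m$ on which the following hold.*

1. *A pointer-machine index that lists the clustered vertices of every query by visiting at most $cK\log m+\sqrt m$ cells has at least $m^{\kappa-\eta}$ cells.*
2. *A block index with $B\le m^c$ that does so by reading at most $cK+\sqrt m$ blocks has at least $m^{\kappa-\eta}$ blocks.*

*For both cosine measures, the graphs have arboricity at most $m^\eta$.*

*Proof.* Take the graph of Lemma 4.2 for a small $\theta$, and put $c=\theta/(30\beta)$. For large $P$ we have $k\le m\le P^{1.3}$, so $\sqrt m=o(k)$. Query $j$ reports every point of $L_j$, and by Lemma 4.1(b) it has $K\le7|L_j|$.

Suppose that $\mathcal B$ is a family of sets of size at most $B$, and that each $L_j$ with $j\le Q$ is covered by at most $|L_j|/(2\beta)$ members. Call a member *rich for $j$* if it contains at least $\beta$ points of $L_j$. The other members of the cover account for at most half of $L_j$, so at least $k/(2B)$ members are rich for $j$. By Lemma 4.1(c), one member is rich for at most $\beta B^\beta$ values of $j$. Thus

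$$|\mathcal B|\ge\frac{Qk}{2\beta B^{\beta+1}}.\tag{2}$$

In part 2, query $j$ reads at most $(7c+o(1))|L_j|\le|L_j|/(2\beta)$ blocks, and $B^{\beta+1}\le P^\theta$. By (2), there are at least $QkP^{-5\theta}$ blocks.

In part 1, the visited cells form a binary tree under the pointers that first reached them. Let $b=\lceil\theta\log P\rceil$. Repeatedly cut off a minimal subtree with at least $b$ cells, keeping the remainder as a last piece. Each piece has fewer than $2b$ cells, and the number of pieces is at most

$$\frac{cK\log m+\sqrt m}{b}+1\le\Big(\frac{14c}\theta+o(1)\Big)|L_j|\le\frac{|L_j|}{2\beta}.$$

A piece is determined by its top cell and two bits per cell, in preorder, that say which pointers it uses. An index with $M$ cells therefore has at most $16^bM\le16P^{4\theta}M$ possible pieces. Apply (2) to their sets of marked vertices, with $B=2b$. Since $\beta$ is constant, $M\ge QkP^{-5\theta}$ for large $P$.

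As $\theta\to0$, the exponents of $P$ in our bounds on $QkP^{-5\theta}$ and $m$ tend to $(2,1)$, $(8/5,1)$, and $(2,5/4)$ in the three cases of Lemma 4.2. A sufficiently small $\theta$ gives $m^{\kappa-\eta}$. Finally, deleting the centers from either cosine graph leaves a forest, so its arboricity is at most $s+1\le m^\eta$. ∎

The factors multiplying $K$ are optimal up to constants in these models. With free computation, a balanced tree reaches any $K$ vertices at cost $O(K\log n)$, and $K$ blocks always suffice.

In the weighted case, all hard thresholds can also be placed above $0.99$. Join a new vertex to every vertex with weight $H$. The similarity of a center $u$ and an old neighbor $x$ becomes

$$\frac{H^2+2}{\sqrt{(H^2+\|u\|^2)(H^2+\|x\|^2)}},$$

in terms of the old norms. These values keep their order and tend to 1 as $H\to\infty$, while the similarities of the new edges tend to 0.

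## 5 A matching index

### 5.1 Index construction and queries

For a vertex $v$, define

$$M_v(\varepsilon)=\max\{|N_\varepsilon(u)|:v\in N_\varepsilon(u)\}.$$

The vertex $v$ is clustered exactly when $M_v(\varepsilon)\ge\mu$. The function $M_v$ is non-increasing on $[0,1]$. Let $\mu_1<\dots<\mu_{S_v}$ be its values, and put $\mu_0=0$. We call $S_v\le n$ the number of *steps* of $v$.

Let $\varepsilon_j$ be the largest threshold at which $M_v$ equals $\mu_j$, so that $1=\varepsilon_1>\varepsilon_2>\cdots$. Choose a *witness* $u_j$ attaining the maximum at $\varepsilon_j$. By maximality, $\varepsilon_j$ is the smallest similarity between $u_j$ and a member of $N_{\varepsilon_j}(u_j)$. In particular,

$$\varepsilon_j=\sigma(u_j,w)\le\sigma(u_j,v)\quad\text{for some }w\in\overline N(u_j).\tag{3}$$

The index has three parts, all computable in polynomial time.

1. The core order of Section 3.
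2. For each $\mu$, a maximum spanning forest on the vertices with $d_u\ge\mu$, where edge $uv$ has weight $\min\{\sigma(u,v),c_\mu(u),c_\mu(v)\}$. Its edges are sorted by decreasing weight. These forests have total size at most $\sum_ud_u=O(m)$.
3. A segment tree over $\mu\in[n]$. Step $j$ of $v$ contributes the interval $(\mu_{j-1},\mu_j]$, and the record $(v,\varepsilon_j,u_j)$ is stored at the $O(\log n)$ nodes that partition this interval. Each node sorts its records by decreasing threshold.

A query first reads the cores and the forest edges of weight at least $\varepsilon$. The graph edges of weight at least $\varepsilon$ are exactly the similar edges between cores, and a maximum spanning forest preserves their components. The components of this forest prefix therefore label the cores.

The query then follows the path to leaf $\mu$ of the segment tree. At each node, it reads the records with threshold at least $\varepsilon$. Each clustered vertex appears exactly once, and no other vertex appears. Its witness is a core that is $\varepsilon$-similar to it, so each non-core can take the label of its witness.

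The query reads $O(\log n)$ list prefixes of total length $O(K)$. If the lists are arrays, we find the prefixes by doubling search, as in [10]. We find the components with Gazit's algorithm [5], which takes linear expected work and logarithmic span with high probability. This gives the following lemma.

**Lemma 5.1.** *There is an index of size $O(m+\log n\sum_vS_v)$ that answers a query in $O(K+\log n)$ time on a pointer machine. With arrays, a query reads $O(K/B+\log n)$ blocks, and it runs in $O(K+\log n)$ expected work and $O(\log n)$ span with high probability.*

It remains to bound the number of steps in an unweighted graph.

### 5.2 Steps under Jaccard similarity

**Lemma 5.2.** *Under Jaccard similarity, $S_v\le10\,d_vm^{3/5}$.*

*Proof.* Write $D=d_v$. At most $Dm^{3/5}$ steps have $\mu_j\le Dm^{3/5}$. Each remaining step has a witness $u\in\overline N(v)$ with $d_u>Dm^{3/5}$. The number of such vertices is at most

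$$\min\{D,4m^{2/5}/D\}\le D^{3/4}(4m^{2/5}/D)^{1/4}=\sqrt{2D}\,m^{1/10}.$$

Fix one of them. By (3), it suffices to count the distinct values $\sigma(u,w)\le\sigma(u,v)$. Put $W=\sqrt{m/D}\le d_u$. At most $4m/W$ vertices have $d_w>W$. For the others,

$$t(u,w)\le t(u,v)\frac{d_u+d_w}{d_u+d_v}\le2D,$$

so they give at most $2DW$ values. Hence $u$ witnesses at most $6\sqrt{mD}$ steps, and $S_v\le(1+6\sqrt2)Dm^{3/5}$. ∎

### 5.3 Steps under cosine similarity

For cosine similarity, counting the values available to each witness gives only $O(d_v^{6/5}m^{3/5})$. We remove the extra factor with two observations. A witness whose steps are far apart needs many neighbors for each step. A witness whose steps are close together needs many ratios $t^2/d$ in a few short intervals. The next lemma limits the second possibility.

**Lemma 5.3.** *Let $T,W\ge1$, and let $E\subset\mathbb R$ be a union of $A$ intervals of length $\delta>0$. The number of integer pairs with $1\le t\le T$, $1\le d\le W$, and $\ln(t^2/d)\in E$ is*

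$$O\Big(A\delta\,TW+\sqrt{ATW}\,\log^2(2+1/\delta)\Big).$$

*Proof.* The bound is trivial for $\delta>1$, so assume $\delta\le1$. For $X\ge1$, let

$$F_X(\tau)=\sum_{a\ge1}e^{-a/X}a^{-i\tau}=\frac1{2\pi i}\int_{\operatorname{Re}z=2}\Gamma(z)X^z\zeta(z+i\tau)\,dz.$$

Here $\Gamma$ is the gamma function, and the identity is Mellin inversion. Clearly $|F_X|\le X$. Moving the contour to $\operatorname{Re}z=1/2$ crosses one pole and gives

$$F_X(\tau)=\Gamma(1-i\tau)X^{1-i\tau}+E_X(\tau),$$

where $E_X$ is the integral on the new line. Both $|\Gamma(1+iy)|$ and $|\Gamma(\frac12+iy)|$ are $O(e^{-|y|})$. The first term is thus $O(Xe^{-|\tau|})$, and $E_X=O(X)$. Hölder's inequality gives

$$|E_X(\tau)|^4=O\Big(X^2\int_{\mathbb R} e^{-|y|}\,|\zeta(\tfrac12+i(y+\tau))|^4\,dy\Big).$$

By (1), for $U\ge2$,

$$\int_{-U}^U|E_X(\tau)|^4\,d\tau=O(X^2U\log^4U).\tag{4}$$

Expanding the product also gives

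$$|F_T(2\tau)F_W(-\tau)|\le O(TWe^{-|\tau|})+|E_T(2\tau)E_W(-\tau)|.\tag{5}$$

Cover $E$ by intervals $[l\delta,(l+1)\delta]$, with $l$ ranging over a set of at most $2A$ integers. Let $f(x)=\sum_l\Phi(x/\delta-l)$, where

$$\Phi(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|\tau|)e^{-i\tau x}\,d\tau.$$

Then $f\ge1/2$ on $E$, $0\le f=O(1)$ everywhere, and $\int f=O(A\delta)$. We can write $f(x)=\int_{-1/\delta}^{1/\delta}\psi(\tau)e^{-i\tau x}d\tau$, where $|\psi|=O(A\delta)$. Plancherel's theorem gives $\int|\psi|^2=O(A\delta)$. The number of pairs is at most

$$2e^2\sum_{t,d\ge1}e^{-t/T-d/W}f(\ln(t^2/d))=2e^2\int_{-1/\delta}^{1/\delta}\psi(\tau)F_T(2\tau)F_W(-\tau)\,d\tau.$$

The first term of (5) contributes $O(A\delta TW)$. For the second, use Hölder's inequality with exponents $2,4,4$, and (4) with $U=2/\delta$. Its contribution is $O(\sqrt{A\delta}\sqrt{TWU}\log^2U)$, as required. ∎

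**Lemma 5.4.** *Under unweighted cosine similarity, $S_v=O(d_vm^{3/5}\log^2m)$.*

*Proof.* Write $S=S_v$, $D=d_v$, $R=S/(2D)$, and $\ell=\log(4m)$. We may assume $S>16Dm^{3/5}$. Since $S\le2m$, this implies $D\le m^{2/5}$, $S\ge16D^2$, and $R\ge8D$.

*Discarding irregular steps.* Put $y_j=\ln(1/\varepsilon_j^2)$, and put $y_j=0$ for $j\le0$. The sequence is non-decreasing. By (3), $\varepsilon_S\ge1/n$, so $y_S\le2\ell$. Let $\gamma=4\ell^2/S$. Call $j\in[S]$ *regular* if $y_j-y_{j-g}\le\gamma g$ for every $g=1,2,4,\dots$.

For fixed $g$, we have $\sum_{j=1}^S(y_j-y_{j-g})\le2g\ell$, so at most $S/(2\ell)$ steps violate the inequality. None does when $g\ge S$, and there are at most $\ell$ smaller powers of two. At least $S/2$ steps are therefore regular. Each satisfies

$$y_j-y_{j-g}\le2\gamma g\quad\text{for all integers }g\ge1.\tag{6}$$

Some $u\in\overline N(v)$ is the witness of a set $J$ of at least $R$ regular steps.

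*Choosing two scales.* Let $a(g)$ be the largest size of a subset of $J$ whose elements differ pairwise by at least $g$. Choose $g\in[S]$ maximizing $a(g)\sqrt g$, and call the maximum $\Lambda$. Then $\Lambda\ge a(1)\ge R$. Since $a(g)\le2S/g$, we get $\sqrt g\le4D$, and hence $a(g)\ge R/(4D)\ge2$.

Put $h=\lceil4D\sqrt g\rceil$. Then $g\le h\le16D^2\le S$, so maximality gives

$$a(h)\le\Lambda/\sqrt h\le\Lambda D^{-1/2}g^{-1/4}.\tag{7}$$

*Finding neighbors of small degree.* Take $j_1<\dots<j_{a(g)}$ in $J$ with gaps at least $g$. For $i\ge2$, we have $\varepsilon_{j_i-g}\le\varepsilon_{j_1}\le\sigma(u,v)$. Thus $u$ takes part in the maximum defining $M_v(\varepsilon_{j_i-g})$, and

$$|N_{\varepsilon_{j_i-g}}(u)|\le\mu_{j_i-g}\le\mu_{j_i}-g=|N_{\varepsilon_{j_i}}(u)|-g.$$

So at least $g$ neighbors $w$ of $u$ have $\sigma(u,w)\in[\varepsilon_{j_i},\varepsilon_{j_i-g})$. There are at least $a(g)/2$ such ranges, and they are disjoint. Put

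$$W=\frac{16m}{g\,a(g)}=\frac{16m}{\Lambda\sqrt g}\ge1.$$

Since $\sum_wd_w\le4m$, at most $a(g)/4$ ranges contain only neighbors with $d_w>W$. From each other range, choose a neighbor with $d_w\le W$. This gives at least $a(g)/4$ distinct pairs $(t,d)=(t(u,w),d_w)$. Each satisfies

$$t^2/d=d_u\sigma(u,w)^2\le d_u\sigma(u,v)^2=t(u,v)^2/D\le D,$$

so $t\le T:=\sqrt{DW}$.

*Locating the pairs.* Working greedily from the right, cover $J$ by at most $a(h)$ intervals $(j-h,j]$ with $j\in J$. If $j_i\in(j-h,j]$, then $j_i-g>j-2h$. The pair chosen for $j_i$ therefore satisfies

$$\ln d_u-\ln(t^2/d)=\ln\big(1/\sigma(u,w)^2\big)\in[y_{j-2h},y_j].$$

By (6), all the values $\ln(t^2/d)$ lie in $a(h)$ intervals of length $\delta=4\gamma h$. Here $\delta\ge1/m$ and $\delta=O(\ell^2\sqrt g/R)$. By (7) and $\Lambda\ge R$,

$$a(h)\,TW=a(h)\sqrt D\,W^{3/2}\le\frac{64\,m^{3/2}}{g\sqrt R}.$$

Apply Lemma 5.3 and multiply by $\sqrt g$. The scale $g$ cancels, leaving

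$$R\le a(g)\sqrt g=O\big(\ell^2m^{3/2}R^{-3/2}+\ell^2m^{3/4}R^{-1/4}\big).$$

Thus $R^{5/2}=O(\ell^2m^{3/2})$ or $R^{5/4}=O(\ell^2m^{3/4})$. In both cases $R=O(\ell^2m^{3/5})$. ∎

Summing the step bounds over all vertices, and using $S_v\le n$ for weighted graphs, gives our upper bound.

**Theorem 5.5.** *Every graph has an exact SCAN index with the query bounds of Lemma 5.1 and size:*

- *$O(m^{8/5}\log^3m)$ for unweighted cosine similarity;*
- *$O(m^{8/5}\log m)$ for unweighted Jaccard similarity;*
- *$O(n^2\log n)=O(m^2\log m)$ for weighted cosine similarity.*

Lemma 5.1 also applies to estimated similarities. MinHash or SimHash with $\nu$ samples, as in [10, Section 5], produces at most $\nu+1$ distinct scores. By (3), $S_v\le\nu+1$, so the approximate clusterings have an index with the same query bounds and size $O(m+\nu n\log n)$.

## 6 Related Work

Xu et al. [12] introduced SCAN. The exact indices of [10, 11] support all parameters, with query bounds measured in similar edges. The dynamic approximate indices BOTBIN [13] and VD-STAR [15] have query bounds of the same kind. We know of no earlier superlinear space lower bound for SCAN indices.

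SCOT [2] and gSkeletonClu [8] index a graph for a fixed $\mu$, and the spanning forests in Section 5.1 follow the idea of gSkeletonClu. For density-based clustering with fixed $\mu$, the FB index of Zhao et al. [14] has linear size and output-linear query time. Theorem 4.3 shows that, in our models, no SCAN index has both properties once $\mu$ is part of the query.

The counting in Section 4.3 is standard [3, 7]. Afshani and Nielsen [1] use the pointer-machine method for set intersection and document indexing, and explain why it cannot reach query times beyond $K\log n$. Our additions are the set system for unions and its encodings.

Lemma 5.3 uses a standard Fourier argument from analytic number theory. Fouvry and Iwaniec [4] prove a related spacing bound for ratios of monomials. Gorodetsky et al. [6] use the fourth moment of $\zeta$ in the related problem of counting squarefree integers in short intervals.

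## 7 Conclusion

On a pointer machine, exact output-linear SCAN queries for all parameters have space exponent $8/5$ on unweighted graphs and $2$ on weighted graphs. For cosine similarity, the lower bounds hold even on graphs of arboricity $m^\eta$, where the index of [10] can be built in $O(m^{1+\eta})$ work.

Three questions remain open. The first is whether a word RAM can do substantially better. The second is whether the index of Theorem 5.5 can be built with work close to its size bound and polylogarithmic span. The third is whether Lemma 5.4 has an elementary proof without logarithmic factors.

## References

[1] P. Afshani and J. S. Nielsen. Data structure lower bounds for document indexing problems. *ICALP*, 2016. arXiv:1604.06264.

[2] D. Bortner and J. Han. Progressive clustering of networks using structure-connected order of traversal. *ICDE*, 2010.

[3] B. Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. *J. ACM* 37(2), 1990.

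[4] É. Fouvry and H. Iwaniec. Exponential sums with monomials. *J. Number Theory* 33(3), 1989.

[5] H. Gazit. An optimal randomized parallel algorithm for finding connected components in a graph. *SIAM J. Comput.* 20(6), 1991.

[6] O. Gorodetsky, K. Matomäki, M. Radziwiłł, and B. Rodgers. On the variance of squarefree integers in short intervals and arithmetic progressions. *Geom. Funct. Anal.* 31, 2021.

[7] J. M. Hellerstein, E. Koutsoupias, D. P. Miranker, C. H. Papadimitriou, and V. Samoladas. On a model of indexability and its bounds for range queries. *J. ACM* 49(1), 2002.

[8] J. Huang, H. Sun, Q. Song, H. Deng, and J. Han. Revealing density-based clustering structure from the core-connected tree of a network. *IEEE TKDE* 25(8), 2013.

[9] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd edition. Oxford University Press, 1986.

[10] T. Tseng, L. Dhulipala, and J. Shun. Parallel index-based structural graph clustering and its approximation. *SIGMOD*, 2021. arXiv:2012.11188.

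[11] D. Wen, L. Qin, Y. Zhang, L. Chang, and X. Lin. Efficient structural graph clustering: An index-based approach. *PVLDB* 11(3), 2017.

[12] X. Xu, N. Yuruk, Z. Feng, and T. A. J. Schweiger. SCAN: A structural clustering algorithm for networks. *KDD*, 2007.

[13] F. Zhang and S. Wang. Effective indexing for dynamic structural graph clustering. *PVLDB* 15(11), 2022.

[14] B. Zhao, Z. Wang, L. Chang, and X. Huang. FB\*: A compact index for efficient and exact density-based clustering. *PVLDB* 19, 2026.

[15] Z. Zhao, J. Gan, B. Ruan, Z. Bao, J. Qi, and S. Wang. Dynamic structural clustering unleashed: Flexible similarities, versatile updates and for all parameters. arXiv:2411.13817, 2024.
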